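# Testing independence between two random sets at increasing resolution: the role of boundary crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

Colocalization between two tagged molecules is often assessed by testing whether two segmented images are independent. We ask how much such a test can gain when the field of view is fixed and the number $n$ of pixels grows. The images are taken to be noiseless excursion sets of two Matérn fields in dimension $d\ge2$, with a common range, a common smoothness $\nu\neq1$ and cross-correlation $\rho$.

We prove that their Fisher information about $\rho$ is at most of order $N_n$. Here $N_n=n^{1-2\nu/d}$ if $\nu<1$. If $\nu>1$, then $N_n=\log n$ in the plane and $N_n=n^{(d-2)/(d-1+\nu)}$ for $d\ge3$. For $\nu<1$, and for $\nu>1$ in the plane, $N_n^{-1/2}$ is the exact detection rate. In these cases, for vanishing correlations above this rate, the total variation distance to independence tends to the probability that the two boundaries meet in the window, which is less than one. For $\nu<1$ the rate is attained by a linear-time test that uses no model parameter and keeps its level for all independent stationary sets. Sharpness for smooth fields in dimension $d\geq3$ is left open.

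## 1 Introduction

### 1.1 Biological challenge

Two kinds of proteins that interact in a cell tend to be found at the same places. To detect this, each kind is imaged in its own fluorescence channel. The two images are then segmented, and the two foreground sets are compared.

Super-resolution microscopy has greatly increased the number of pixels available for this comparison. It has not increased the size of the cell, and the regions in which one wishes to locate an interaction are often small. It is therefore natural to ask whether resolution can replace field of view. Can a weak association be detected in a fixed window by making the pixels small enough? If so, how weak can it be, and which part of the images carries the evidence?

### 1.2 Statistical formulation and existing results

Lavancier et al. (2019) formulate colocalization as a test of independence between two stationary random sets. Their procedure, GcoPS, normalizes the volume of the overlap. It offers an explicit alternative to block resampling (Costes et al., 2004) and to point pattern methods (Lagache et al., 2015). Its theory concerns a window that grows with respect to the objects. Its behavior for large objects, or equivalently small windows, is studied by simulation on excursion sets of correlated Gaussian fields. We keep this construction, with Matérn covariances, and let the pixel size tend to zero.

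For grey-level images, the rates are known. With independent Gaussian pixels, a correlation is detectable over the whole image if and only if $n\rho^2\to\infty$, and Wang et al. (2016) also treat an unknown subregion. Fixed-domain inference for observed Gaussian fields is well developed, see Zhang (2004) and, for two channels, Velandia et al. (2017). These analyses rely on a Gaussian likelihood. After segmentation, the likelihood is an orthant probability in dimension $2n$, and we know of no fixed-domain detection rate for it.

In Gaussian percolation, the dependence between events defined by excursion sets is expressed through pivotal points (Beliaev et al., 2020). We start from the same interpolation identity, but we need a second-moment bound that captures the cancellations between these points. For Lévy processes on a fixed interval, Boguslavskaya (2026) shows that the power of independence tests can be capped by the event that no common jump occurs. We find a cap of this kind with a geometric origin.

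### 1.3 Boundary crossings

Our answer is that the evidence about a weak correlation lies where the two boundaries cross. A fluctuation of the first field at location $z$ and scale $t$ is visible only if the first boundary passes within about $t$ of $z$. Its correlation with the second field is visible only if the second boundary passes there too. The effective sample size should thus be the number of cubes, over all resolved scales, that meet both boundaries. Rough boundaries meet along a fractal set, which gives a power of $n$. Smooth planar boundaries meet at finitely many points, each contributing one observation per scale, which gives $\log n$.

Section 2 makes this precise and describes tests that attain these two rates. Section 3 compares the results with GcoPS and with grey-level data, and Section 4 discusses their limits. The proofs are in the appendix.

## 2 The method

### 2.1 Mathematical foundations

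Let $d\ge2$ and $\nu>0$. Let $C$ be the Matérn correlation function with spectral density
$$f(\lambda)=c_\nu\langle\lambda\rangle^{-2\nu-d},\qquad \langle\lambda\rangle=(1+|\lambda|^2)^{1/2},$$
the range being taken as the unit of length. Let $U,U'$ be independent centered Gaussian fields with covariance $C$. For $|\rho|<1$ and fixed thresholds $\tau_1,\tau_2\in\mathbb R$, put
$$V=\rho U+\sqrt{1-\rho^2}\,U',\qquad \Gamma_1=\{U>\tau_1\},\qquad\Gamma_2=\{V>\tau_2\}.$$
The sets are independent exactly when $\rho=0$.

The window $W=[0,L]^d$ is fixed. The pixel size is $\varepsilon=L/m$ with $m\ge2$, and the $n=m^d$ pixels form the grid $\Omega_n=\varepsilon\{1,\dots,m\}^d$. We observe $\Gamma_1\cap\Omega_n$ and $\Gamma_2\cap\Omega_n$. We write $P_{n,\rho}$ for their joint law and $I_n(\rho)$ for its Fisher information. Define
$$N_n=\begin{cases}n^{1-2\nu/d}&\text{if }\nu<1,\\ \log n&\text{if }\nu>1,\ d=2,\\ n^{(d-2)/(d-1+\nu)}&\text{if }\nu>1,\ d\ge3.\end{cases}$$

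**Proposition 1.** *Let $\nu\ne1$ and $\bar\rho<1$. There is a constant $K$ such that $I_n(\rho)\le KN_n$ for all $n$ and all $|\rho|\le\bar\rho$.*

A *crossing* is a point $x\in W$ with $U(x)=\tau_1$ and $V(x)=\tau_2$. Let $\pi_W$ be the probability that a crossing exists when $\rho=0$. The law of $(U,U')$ has full support among continuous maps $W\to\mathbb R^2$. Both a transversal crossing and the absence of crossings persist under small uniform perturbations, so $0<\pi_W<1$. By ergodicity, $\pi_W\to1$ as $L\to\infty$.

Our main result concerns the total variation distance $d_{TV}$, which is the largest difference between power and level that a test can achieve.

**Proposition 2.** *(i) For every $\nu>0$,*
$$\limsup_{\rho\to0}\ \sup_n\ d_{TV}(P_{n,\rho},P_{n,0})\le\pi_W .$$

*(ii) Assume that $\nu<1$, or that $\nu>1$ and $d=2$. If $\rho_n\to0$, then*
$$d_{TV}(P_{n,\rho_n},P_{n,0})\longrightarrow\begin{cases}0&\text{if }\rho_n^2N_n\to0,\\ \pi_W&\text{if }\rho_n^2N_n\to\infty.\end{cases}$$

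**Remark 2.1.** The first limit in (ii) follows from Proposition 1 and the inequality $d_{TV}(P_{n,\rho},P_{n,0})\le\frac12|\int_0^{\rho}I_n(r)^{1/2}dr|$. It therefore holds for all $d\ge2$ and $\nu\neq1$. It applies even to tests that know $\nu$, the range and the thresholds.

**Remark 2.2.** By (i), no resolution allows a test of level $\alpha$ to have limiting power above $\alpha+\pi_W$ against vanishing correlations. The tests behind (ii) have level tending to zero, and they reject with probability tending to one on the crossing event.

### 2.2 Implementation of the tests

**Rough boundaries.** Let $\Delta F(x)=F(x+\varepsilon e_1)-F(x)$, where $e_1$ is the first basis vector. Fix integers $p\ge1+d/2$ and $H\ge1$. Higher-order differences serve to shorten the range of correlations, as in Istas and Lang (1997). Put
$$Q_n(h)=\sum_x\Delta^p\mathbf 1_{\Gamma_1}(x)\,\Delta^p\mathbf 1_{\Gamma_2}(x+h\varepsilon e_1),$$
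where the sum is over the pixels $x$ such that $x+j\varepsilon e_1\in\Omega_n$ for $-H\le j\le H+p$. Only places where both images have an edge contribute. The *edge test* rejects independence when
$$|Q_n(0)|>|Q_n(h)|\qquad\text{for all integers }1\le|h|\le H.$$
This calibration is the shift test of Harris (2020). The cost is $O(nH)$. In the plane, $p=2$ and $H=19$ give a test of level $5\%$.

**Proposition 3.** *(i) If $\Gamma_1$ and $\Gamma_2$ are any independent random sets and $\Gamma_2$ is stationary, the edge test rejects with probability at most $1/(H+1)$, for every $n$.*

*(ii) In the model of Section 2.1 with $\nu<1$, suppose that $\rho_n\to0$ and $\rho_n^2N_n\to\infty$. Then the power of the edge test has lower limit at least $\pi_W$.*

**Smooth planar boundaries.** Here $\nu>1$ is known, and the test examines each crossing at many scales. Fix an integer $p\ge\nu+1$, and set
$$c_1=\tfrac14\min(\nu-1,1),\qquad J=\Big\lfloor \frac{c_1}{4\nu}\log_2\frac1\varepsilon\Big\rfloor,\qquad t_j=2^{-j}.$$

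1. Flag each pixel $\hat x$ such that both images are nonconstant within distance $3\varepsilon$ of $\hat x$.
2. Let $\hat{\mathbf n}$ be the direction of $\sum(y-\hat x)$, summed over the pixels $y\in\Gamma_1$ with $|y-\hat x|\le\sqrt\varepsilon$. Let $\hat e$ be $\hat{\mathbf n}$ rotated by a right angle.
3. Let $\hat h(s)$ be the infimum of the $y$, $|y|\le1/\log n$, for which the pixel nearest to $\hat x+s\hat e+y\hat{\mathbf n}$ is in $\Gamma_1$.
4. Let $\hat A_j$ be $t_j^{-\nu}$ times the $p$th forward difference of $\hat h$ at $0$ with step $t_j$. Define $\hat B_j$ likewise from $\Gamma_2$, and put $\hat\Lambda=\sum_{J<j\le2J}\hat A_j\hat B_j$.

Flagged pixels at which a step is undefined are discarded. The test rejects if $|\hat\Lambda|>\omega_n\sqrt J$ at some flagged pixel, where $\omega_n\to\infty$ and $\omega_n=o(|\rho_n|\sqrt J)$. Since $J$ grows very slowly, this second test is of theoretical interest only.

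## 3 Comparison with other procedures and models

**Grey levels.** If $U$ and $V$ themselves are observed on $\Omega_n$, whitening both channels gives $n$ independent pairs with correlation $\rho$. The detection rate is then $n^{-1/2}$ for every $\nu$. In the plane, segmentation changes this rate to $n^{-1/4}$ for the exponential covariance ($\nu=1/2$), and to $(\log n)^{-1/2}$ for every $\nu>1$.

**GcoPS.** The statistic of Lavancier et al. (2019) is $\hat D_n/(\hat S_n/n)^{1/2}$. Here $\hat D_n$ is the empirical covariance of the two images, and $\hat S_n$ sums the products of their empirical autocovariances up to some lag. Suppose that this lag is a fixed physical distance less than $L$.

If $\rho_n\to0$, replacing $V$ by $U'$ changes a fraction $o_P(1)$ of the pixels, and hence changes $\hat D_n$ and $\hat S_n/n$ by $o_P(1)$. These two quantities therefore have the same joint limit under $\rho_n$ as under independence, however slowly $\rho_n$ decreases. The overlap does not use the information that resolution adds.

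**The Gaussian covariance.** The level sets simulated in that paper use $C(x)=e^{-|x|^2}$, up to scale. In this case
$$U(x)=\sum_{k\in\mathbb N^d}\xi_k\,e^{-|x|^2}\frac{(\sqrt2x)^k}{\sqrt{k!}}$$
with independent standard normal $\xi_k$. The terms of total degree above $\log n$ have standard deviation $o(n^{-3})$, uniformly on $W$. With probability tending to one, dropping them changes no pixel. Only $O((\log n)^d)$ independent pairs of coefficients remain, so no correlation of order $o((\log n)^{-d/2})$ is detectable.

## 4 Discussion

For noiseless segmentations, resolution can compensate for a small window in two limited ways. The gain is polynomial for rough objects but only logarithmic for smooth planar ones. In both cases, a vanishing correlation becomes detectable only when the boundaries meet. For weak associations, this suggests choosing local windows by the amount of contact between the boundaries.

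Several questions remain. For $\nu>1$ and $d\ge3$ we prove only the impossibility half of the result. A matching test would have to locate the surfaces with sub-pixel accuracy. The case $\nu=1$ and channels of different smoothness are not covered by Propositions 1 and 2(ii). We have also not studied finite-sample power or noise. Independent noise added to the binary images cannot increase the information, so the impossibility results persist, but it may prevent the rates from being attained.

## Appendix A. Proof of Proposition 1

Throughout the appendix, $K$ and $c$ are positive constants that depend on neither $n$ nor $\rho$, and we assume $\varepsilon\le1$.

The idea of counting only the coordinates that both images can reveal is inspired by Schramm and Steif (2010). Our coordinates come from the wave equation construction of Bauerschmidt (2013).

### A.1 A local decomposition

Let $\mathcal H$ be the reproducing kernel space of $C$. The function $u=\int e^{i\lambda\cdot x}\tilde u(\lambda)d\lambda$ has squared norm $\int|\tilde u|^2/f$. Write $C_x=C(\cdot-x)$, and let $u\mapsto U(u)$ be the isometry with $U(C_x)=U(x)$.

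Let $g$ be the Fourier transform of a smooth, real, even function supported in $[-1,1]$, normalized by $(2\pi)^d\int_0^\infty t^{2\nu+d-1}g(t)^2dt=c_\nu$. For $a=(z,t)\in\mathbb R^d\times(0,\infty)$, put
$$\phi_a(x)=t^{\nu+d}\int e^{i\lambda\cdot(x-z)}g(t\langle\lambda\rangle)\,d\lambda,\qquad\mu(da)=\frac{dz\,dt}{t^{d+1}}.$$
By the Paley–Wiener theorem, $\phi_a$ is supported in the closed ball $B_a$ of center $z$ and radius $t$. Plancherel's formula gives
$$\int\phi_a(x)\phi_a(y)\,\mu(da)=C(x-y).\tag{A.1}$$
Equivalently, $\int\langle u,\phi_a\rangle^2\mu(da)=\|u\|^2$ for all $u\in\mathcal H$.

The substitution $\lambda\mapsto\lambda/t$ shows that, for $t\le1$,
$$|\phi_a|\le Kt^\nu,\qquad|\nabla\phi_a|\le Kt^{\nu-1},\qquad\int\phi_a(x)^2dz\asymp t^{2\nu+d}.\tag{A.2}$$
As $t\to\infty$, the quantities $\|\phi_a\|$, $\sup|\phi_a|$ and $\sup|\nabla\phi_a|$ decay faster than any power of $t$.

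Put $\Theta_{ab}=\langle\phi_a,\phi_b\rangle$. For $t_a\le t_b\le1$, bounding $|g(t_a\langle\lambda\rangle)|$ by a constant gives the first of the estimates
$$|\Theta_{ab}|\le K(t_a/t_b)^{\nu+d},\qquad\int\Theta_{ab'}^2\,\mu(db')=\|\phi_a\|^2\le K.\tag{A.3}$$

### A.2 A localized score

Let $\partial_a$ and $\tilde\partial_a$ denote differentiation along the shifts of $U$ and of $V$ by $\phi_a$. By Gaussian integration by parts, their adjoints are $\partial_a^*=\xi_a-\partial_a$ and $\tilde\partial_a^*=\tilde\xi_a-\tilde\partial_a$, where
$$\xi_a=\frac{U(\phi_a)-\rho V(\phi_a)}{1-\rho^2},\qquad\tilde\xi_a=\frac{V(\phi_a)-\rho U(\phi_a)}{1-\rho^2}.$$
The commutator of $\partial_a$ or $\tilde\partial_a$ with $\partial_b^*$ or $\tilde\partial_b^*$ is a constant bounded by $K|\Theta_{ab}|$.

Only those $a$ for which $G_a=B_a\cap\Omega_n$ is nonempty will matter. Let $\kappa$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. For $t\le1$, define
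$$m_a=\min_{x\in G_a}|U(x)-\tau_1|,\qquad\kappa_a=\kappa(m_a/t^\nu),$$
and define $\tilde m_a,\tilde\kappa_a$ from $V$ and $\tau_2$ in the same way. Put $M_a=\kappa_a\tilde\kappa_a$, and let $\chi_a$ be the indicator of $\{\max(m_a,\tilde m_a)\le2t^\nu\}$. For $t>1$, put $M_a=1$. In both cases let $S_a=\partial_a^*\tilde\partial_a^*M_a$.

Let $q_\rho$ be the density of $(U,V)$ on $\Omega_n$. The Gaussian interpolation identity and (A.1) give
$$\partial_\rho q_\rho=\sum_{x,y}C(x-y)\,\partial_{u_x}\partial_{v_y}q_\rho=\int\partial_a\tilde\partial_aq_\rho\,\mu(da).$$

Let $F$ be a function of the two binary images, and let $F_\eta$ be its mollification at radius $\eta$. Then $\partial_a\tilde\partial_aF_\eta$ vanishes unless both $m_a\le\eta$ and $\tilde m_a\le\eta$. For small $\eta$, it follows that
$$\mathbb E[\partial_a\tilde\partial_aF_\eta]=\mathbb E[M_a\,\partial_a\tilde\partial_aF_\eta]=\mathbb E[F_\eta S_a].$$
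Letting $\eta\to0$ gives $\int F\,\partial_a\tilde\partial_aq_\rho=\mathbb E[FS_a]$, and hence
$$\partial_\rho\mathbb E F=\lim_{t_0\to0}\mathbb E\Big[F\int_{t\ge t_0,\ G_a\neq\emptyset}S_a\,\mu(da)\Big].\tag{A.4}$$
For $t>1$ we have $\|S_a\|_{L^2}\le K\|\phi_a\|^2$. This part of the integral is therefore bounded in $L^2$.

### A.3 Second moment

Take $a,b$ with $t_a\le t_b\le1$, and write $(D_1,D_2,D_3,D_4)=(\partial_a,\tilde\partial_a,\partial_b,\tilde\partial_b)$. Let $\theta_{ij}=[D_i,D_j^*]$, and let $i'$ be the other index in the pair $\{1,2\}$ or $\{3,4\}$ containing $i$. Commuting the operators in $\mathbb E[M_aD_1D_2D_3^*D_4^*M_b]$ gives
$$\begin{aligned}\mathbb E[S_aS_b]={}&\mathbb E[(D_3D_4M_a)(D_1D_2M_b)]+\sum_{i\le2<j}\theta_{ij}\,\mathbb E[(D_{j'}M_a)(D_{i'}M_b)]\\&+(\theta_{13}\theta_{24}+\theta_{14}\theta_{23})\,\mathbb E[M_aM_b].\end{aligned}\tag{A.5}$$
Each Lipschitz factor $\kappa_a,\tilde\kappa_a,\kappa_b,\tilde\kappa_b$ is differentiated at most once in this formula. It is thus justified by mollifying the factors separately.

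Let $x_a$ be the almost surely unique point at which $m_a$ is attained. By (A.2),
$$|\partial_b\kappa_a|\le K(t_b/t_a)^\nu\,\mathbf 1\{x_a\in G_b\}\,\mathbf 1\{t_a^\nu\le m_a\le2t_a^\nu\}.$$
The same bound holds with $a,b$ exchanged, and for the second channel. In every product in (A.5), the factors $(t_b/t_a)^\nu$ and $(t_a/t_b)^\nu$ cancel. The three terms are then bounded as follows.

- The middle term is at most $K|\Theta_{ab}|\,\mathbb E\chi_a$, and it vanishes unless $B_a\cap B_b\ne\emptyset$.
- The first term is at most $K\,\mathbb E\chi_a$. Its integrand is nonzero only if $x_a\in G_b$ and $x_b\in G_a$. This forces $m_a=m_b$, and therefore $(t_a/t_b)^\nu\ge1/2$.
- The last term is at most $K\Theta_{ab}^2\,\mathbb E\chi_a$.

Together with (A.3), this yields
$$|\mathbb E[S_aS_b]|\le K\,\mathbb E\chi_a\,\big[(t_a/t_b)^\nu\,\mathbf 1\{|z_a-z_b|\le2t_b\}+\Theta_{ab}^2\big].$$
The $\mu$-integral of the bracket over $t_a\le t_b\le1$ is bounded uniformly in $a$. We apply the Cauchy–Schwarz inequality in (A.4), with $F$ equal to the score of $P_{n,\rho}$, and obtain
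$$I_n(\rho)\le K\Big(1+\int_{t\le1,\ G_a\ne\emptyset}\mathbb E\chi_a\,\mu(da)\Big).\tag{A.6}$$

### A.4 Counting

Let $\sigma=\min(\nu,1)$, so that $1-C(x)\le K|x|^{2\sigma}$. Write $U(x)=C(x-z)U(z)+R(x)$, and similarly $V(x)=C(x-z)V(z)+\tilde R(x)$. The pair $(R,\tilde R)$ is independent of $(U(z),V(z))$. By Dudley's entropy bound, $R^*=\sup_{B_a}(|R|+|\tilde R|)$ satisfies $\mathbb E(R^*)^2\le Kt^{2\sigma}$.

If $\chi_a=1$, then $(U(z),V(z))$ is within $K(t^\sigma+R^*)$ of $(\tau_1,\tau_2)$. This vector has a bounded density, so $\mathbb E\chi_a\le Kt^{2\sigma}$. A union bound over pairs of pixels also gives $\mathbb E\chi_a\le K|G_a|^2t^{2\nu}$.

For $t\le\varepsilon$, we have $|G_a|\le K$, and the relevant $z$ occupy a volume at most $Knt^d$. For $t\ge\varepsilon$, we have $|G_a|\le Knt^d$. The integral in (A.6) is therefore at most
$$Kn\varepsilon^{2\nu}+K\int_\varepsilon^1\min(t^{2\sigma},\,n^2t^{2d+2\nu})\,\frac{dt}{t^{d+1}}.$$
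If $\nu<1$, this is $O(\varepsilon^{2\nu-d})$. If $\nu>1$, we split the integral at $t_*=n^{-1/(d-1+\nu)}$ and obtain $O(t_*^{2-d}+\int_{t_*}^1t^{1-d}dt)$. In each case the bound is $O(N_n)$. ∎

## Appendix B. Proof of Proposition 2(i)

Cut $W$ into $k^d$ equal closed cubes. Let $W_1$ be the union of those that meet $\{U=\tau_1\}$, and let $s_1$ list the signs of $U-\tau_1$ on the others. Define $(W_2,s_2)$ likewise from $V$. By compactness, $\mathbb P_0(W_1\cap W_2\ne\emptyset)\to\pi_W$ as $k\to\infty$.

Fix $k$. The event $W_1\cap W_2=\emptyset$ is a finite disjoint union of events $A=A_1\cap A_2$, where $A_i$ prescribes the value of $(W_i,s_i)$. It suffices to prove, for each such $A$, that
$$\sup_n\sup_F|\mathbb P_\rho(F\cap A)-\mathbb P_0(F\cap A)|\to0\qquad\text{as }\rho\to0,\tag{B.1}$$
where $F$ ranges over the events determined by the images.

On $A$, the images are functions of $U|_{W_1}$ and $V|_{W_2}$. Moreover, up to an arbitrarily small probability, $A_1$ and $A_2$ can be replaced by events depending on finitely many values of $U$ and of $V$, respectively. This error is uniform in $\rho$, because the marginal laws are fixed. We therefore only need continuity in total variation of the law of $(U|_{W_1'},V|_{W_2'})$, where $W_i'$ is $W_i$ with finitely many points added.

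Let $\Pi_i$ project $\mathcal H$ onto the closed span of $\{C_x:x\in W_i\}$. Then $\Pi_i\phi_a=0$ unless $B_a$ meets $W_i$. By (A.1),
$$\Pi_1\Pi_2=\int\Pi_1\phi_a\otimes\Pi_2\phi_a\,\mu(da).$$
Only balls that meet $W$ and satisfy $2t\ge\operatorname{dist}(W_1,W_2)>0$ contribute. The function $\|\phi_a\|^2$ is integrable over this set, so $\Pi_1\Pi_2$ is Hilbert–Schmidt.

Passing to $W_i'$ changes the projections by operators of finite rank. The singular values $\sigma_j\le1$ of the new product are thus still square summable. The Kullback–Leibler divergence of the law under $\rho$ from the law under independence is $-\frac12\sum_j\log(1-\rho^2\sigma_j^2)$, which tends to zero. Pinsker's inequality gives (B.1). ∎

## Appendix C. Proof of Proposition 3, and of Proposition 2(ii) for $\nu<1$

Under the assumptions of Proposition 3(i), the sequence $(Q_n(h))_{h\in\mathbb Z}$ is stationary. For $j=0,\dots,H$, consider the event that $|Q_n(j)|$ strictly exceeds all other values within distance $H$ of $j$. These $H+1$ events are disjoint and equally likely, which proves (i).

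Now let $\nu<1$, and put $N=\varepsilon^{2\nu-d}\asymp N_n$. Let $\psi_i(x)$ be the density of $(U(0),U(x))$ at $(\tau_i,\tau_i)$, so that $\psi_i(x)\le K|x|^{-\nu}$ on bounded sets. Let $\delta_\eta$ be the centered normal density with variance $\eta$. Since $2\nu<d$, the local time
$$\ell=\lim_{\eta\to0}\int_W\delta_\eta(U(x)-\tau_1)\,\delta_\eta(U'(x)-\tau_2)\,dx$$
exists in $L^2$, and $\mathbb E\ell^2=\iint_{W^2}\psi_1(x-x')\psi_2(x-x')\,dx\,dx'$ (see Geman and Horowitz, 1980).

Since $1-C(x)\sim c|x|^{2\nu}$, the limit
$$\gamma(h)=\lim_{\varepsilon\to0}\varepsilon^{-2\nu}\langle\Delta^pC_x,\Delta^pC_{x+h\varepsilon e_1}\rangle$$
exists, where $\Delta$ acts on the index of $C$. It is the autocovariance of the $p$th differences of a fractional Brownian motion. This sequence has a spectral density, so $|\gamma(h)|<\gamma(0)$ for $h\ne0$.

**Lemma 1.** *Fix $|h|\le H$. Under independence, $\mathbb EQ_n(h)^2\le KN$. If $\rho_n\to0$ and $\rho_n^2N\to\infty$, then $Q_n(h)/(\rho_nN)\to\gamma(h)\ell$ in $L^2$.*

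**Lemma 2.** *Almost surely, $\ell>0$ whenever $(U,U')$ has a crossing.*

The two lemmas give Proposition 3(ii) at once. They also show that the test which rejects when $|Q_n(0)|>(\rho_n^2N)^{1/4}\sqrt N$ has level tending to zero and lower limiting power at least $\pi_W$. With Remark 2.1 and Proposition 2(i), this proves Proposition 2(ii) for $\nu<1$.

### C.1 Proof of Lemma 1

Approximating a local time by counting crossings is a classical idea (Azaïs, 1990). The difficulty here is that the signal vanishes with $\rho_n$.

For a square integrable functional $F$, let $F^{(k)}\in\mathcal H^{\otimes k}$ be the $k$th derivative at $0$ of $u\mapsto\mathbb EF(U+u)$. Mehler's formula states that
$$\mathbb E[F(U)G(V)]=\sum_{k\ge0}\rho^kc_k,\qquad c_k=\langle F^{(k)},G^{(k)}\rangle/k!.$$
We take $F=\Delta^p\mathbf 1_{\Gamma_1}(x)\,\Delta^p\mathbf 1_{\Gamma_1}(x')$, and let $G$ be the corresponding product for $\Gamma_2$, shifted by $h\varepsilon e_1$. Then $\mathbb EQ_n(h)^2=\sum_{x,x'}\sum_k\rho^kc_k$. Put $r=|x-x'|$.

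*Orders 0 and 1.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and let $w=\sqrt{(1-C)/(1+C)}$, evaluated at $y-y'$. The functional $Y=\mathbf 1_{\Gamma_1}(y)\mathbf 1_{\Gamma_1}(y')$ has
$$Y^{(0)}=\bar\Phi(\tau_1)-\frac1\pi\int_0^w\frac{e^{-\tau_1^2(1+s^2)/2}}{1+s^2}\,ds,\qquad Y^{(1)}=\varphi(\tau_1)\bar\Phi(\tau_1w)\,(C_y+C_{y'}).$$
The Matérn expansion reads $1-C(x)=|x|^{2\nu}E_1(|x|^2)+|x|^2E_2(|x|^2)$, with $E_1,E_2$ entire and $E_1(0)>0$. Hence $|\nabla^jw(x)|\le K|x|^{\nu-j}$ for $0\le j\le p$ and bounded $x\ne0$.

Both scalar coefficients above are smooth functions of $w$. In the term containing $C_y$ we first take the $p$th difference in $y'$, and conversely. This gives
$$|F^{(0)}|+\|F^{(1)}\|\le K\varepsilon^\nu(1+r/\varepsilon)^{\nu-p},$$
and the same bound holds for $G$. Since $2(p-\nu)>d$,
$$\sum_{x,x'}(|c_0|+|c_1|)\le KN.\tag{C.1}$$
This proves the first assertion.

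*A bound for all orders.* We claim that
$$\sum_k2^{-k}|c_k|\le K\varepsilon^{4\nu}(\varepsilon+r)^{-2\nu}.\tag{C.2}$$
By the Cauchy–Schwarz inequality, it suffices to prove this bound for $\mathbb E[F(U)F(V)]$ at $\rho=1/2$, since $G$ is treated identically.

If $F(U)\ne0$, then $|U(x)-\tau_1|$ and $|U(x')-\tau_1|$ are at most the largest of the increments $|U(y+j\varepsilon e_1)-U(y)|$, with $y\in\{x,x'\}$ and $j\le p$. Regress these increments on $(U(x),U(x'))$. The coefficient of $U(x)-U(x')$ is $O((\varepsilon/r)^\nu)$, and that of $U(x)+U(x')$ is $O(\varepsilon^\nu)$. Do the same for $V$.

The residuals have variance $O(\varepsilon^{2\nu})$. They are independent of $(U(x),U(x'),V(x),V(x'))$, whose density is at most $Kr^{-2\nu}$. Suppose that $r\ge K_0\varepsilon$ with $K_0$ large. If $F(U)F(V)\ne0$, each of these four variables is then within $K(\varepsilon^\nu+\text{largest absolute residual})$ of $\tau_1$. This has probability at most $K\varepsilon^{4\nu}r^{-2\nu}$. For $r<K_0\varepsilon$, the same argument using only $x$ gives $K\varepsilon^{2\nu}$. This proves (C.2).

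In particular, the orders $k\ge3$ contribute $O(|\rho|^3N^2)$ to $\mathbb EQ_n(h)^2$ when $|\rho|\le1/2$.

*Order 2.* For $y\ne y'$,
$$Y^{(2)}=\psi_1(y-y')(C_y\otimes C_{y'}+C_{y'}\otimes C_y)+\psi^*(y-y')(C_y\otimes C_y+C_{y'}\otimes C_{y'}),$$
where $\psi_1$ and $\psi^*$ are smooth away from the origin. Apply the discrete Leibniz rule, with $r$ bounded away from zero. A difference falling on a smooth coefficient gives a factor $\varepsilon$, while $\|\Delta^pC_x\|=O(\varepsilon^\nu)$. Therefore
$$F^{(2)}=\psi_1(x-x')\,(\Delta^pC_x\otimes\Delta^pC_{x'}+\Delta^pC_{x'}\otimes\Delta^pC_x)+O(\varepsilon^{1+\nu}).$$
Also $\langle\Delta^pC_x,\Delta^pC_{x'+h\varepsilon e_1}\rangle=O(\varepsilon^{2p})$. Hence
$$c_2=\varepsilon^{4\nu}\big(\gamma(h)^2\psi_1(x-x')\psi_2(x-x')+o(1)\big).$$
The bound (C.2) controls small $r$. Combining this with (C.1), we get
$$\mathbb EQ_n(h)^2/(\rho_nN)^2\to\gamma(h)^2\,\mathbb E\ell^2.\tag{C.3}$$

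*The limit.* Let $u_1,u_2$ be smooth and compactly supported, and let $\mathcal E_\rho$ be $\exp(U(u_1)+V(u_2))$ divided by its mean. Weighting by $\mathcal E_\rho$ gives $U$ and $V$ the smooth means $v_1=u_1+\rho u_2$ and $v_2=u_2+\rho u_1$. If $\Psi(\cdot,\cdot;\varrho)$ is the bivariate normal tail with correlation $\varrho$, then
$$\mathbb E[\mathbf 1_{\Gamma_1}(y)\mathbf 1_{\Gamma_2}(y')\mathcal E_\rho]=\Psi\big(\tau_1-v_1(y),\tau_2-v_2(y');\rho C(y-y')\big).$$

For $y,y'$ within $K\varepsilon$ of $x$, expand in the last argument around $\rho=\rho_n$. The leading term is smooth in $(y,y')$, so its differences of order $p$ in both variables are $O(\varepsilon^{2p})$. The rest equals
$$-\rho_n(1-C(y-y'))\,\varphi(\tau_1-u_1(x))\,\varphi(\tau_2-u_2(x))+o(\rho_n\varepsilon^{2\nu}),$$
uniformly in $x$. We take differences and sum over $x$. Since $n\varepsilon^{2p}=O(1)$ and $|\rho_n|N\to\infty$, we obtain
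$$\frac{\mathbb E[Q_n(h)\mathcal E_{\rho_n}]}{\rho_nN}\to\gamma(h)\int_W\varphi(\tau_1-u_1)\varphi(\tau_2-u_2)=\gamma(h)\,\mathbb E[\ell\,\mathcal E_0].$$
Now $\mathcal E_{\rho_n}\to\mathcal E_0$ in $L^2$, and the variables $\mathcal E_0$ span a dense subspace of $L^2(\sigma(U,U'))$. So $Q_n(h)/(\rho_nN)$ converges weakly to $\gamma(h)\ell$. By (C.3) the norms converge too, and the convergence is strong. ∎

### C.2 Proof of Lemma 2

We use independent layers of scales, in the spirit of Talagrand (1998). By (A.1), we may represent $(U,U')$ as the integral of $\phi_a$ against a two-dimensional white noise with intensity $\mu$.

Let $t_j=2^{-j}$, and let $\mathcal F_j$ be generated by the noise on $\{t\ge t_j\}$. Write $(U-\tau_1,U'-\tau_2)=Z_j+R_j$, where $R_j$ is the contribution of $\{t<t_j\}$. Call a closed dyadic subcube $D$ of $W$, of side $Lt_j$, *$M$-good* if $\sup_D|Z_j|\le Mt_j^\nu$.

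*A good cube gives a chance of positive local time.* By (A.2), each component of $R_j(x)$ has variance of order $t_j^{2\nu}$. For $x,y\in D$, the scales below $\min(|x-y|/2,t_j)$ contribute independently at $x$ and at $y$. The covariance matrix of one component at $(x,y)$ thus has both eigenvalues at least $c|x-y|^{2\nu}$, and one at least $ct_j^{2\nu}$.

Let $\ell(D)\le\ell$ be the local time in $D$. On the event that $D$ is $M$-good, Gaussian density bounds give
$$\mathbb E[\ell(D)\mid\mathcal F_j]\ge c(M)\,t_j^{d-2\nu},\qquad\mathbb E[\ell(D)^2\mid\mathcal F_j]\le K\iint_{D^2}\frac{dx\,dy}{t_j^{2\nu}|x-y|^{2\nu}}\le Kt_j^{2d-4\nu}.$$
Hence $\mathbb P(\ell>0\mid\mathcal F_j)\ge c'(M)>0$ whenever there is an $M$-good cube at level $j$. By Lévy's zero-one law, $\ell>0$ almost surely on the event that such cubes exist at infinitely many levels.

*A crossing produces good cubes.* For a chain of dyadic cubes $D_1\supset\dots\supset D_k$, with $D_j$ at level $j$, put
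$$\Sigma=\sum_{j\le k}t_j^{-\nu}\big(\operatorname{osc}_{D_j}Z_j+\sup\nolimits_{D_j}|R_j|\big).$$
Dudley's bound gives $\mathbb E\Sigma\le Kk$.

Perturb the noise by a function whose $L^2(\mu)$ norm is $w_i$ on the layer $\{t_i\le t<t_{i-1}\}$, with layer $0$ equal to $\{t\ge1\}$. By (A.2), layer $i$ changes the field by at most $Kt_i^\nu w_i$, and its gradient by at most $Kt_i^{\nu-1}w_i$. So $\Sigma$ changes by at most
$$K\sum_{j\le k}\sum_{i\ge0}2^{-\min(\nu,1-\nu)|i-j|}w_i\le K\sqrt k\,\Big(\sum_iw_i^2\Big)^{1/2}.$$
By Gaussian concentration, $\mathbb P(\Sigma>Mk)\le2^{-(d+1)k}$ for a large constant $M$. There are $2^{dk}$ chains. By the Borel–Cantelli lemma, almost surely every chain has $\Sigma\le Mk$ once $k$ is large.

If $D_k$ contains a crossing, the $j$th term of $\Sigma$ bounds $t_j^{-\nu}\sup_{D_j}|Z_j|$. At least half of the cubes in the chain are then $2M$-good. Letting $k\to\infty$ completes the proof. ∎

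## Appendix D. Proof of Proposition 2(ii) for $\nu>1$ and $d=2$

It remains to show that the second test of Section 2.2 has level tending to zero and lower limiting power at least $\pi_W$. Note that $J\asymp\log n$.

Choose a non-integer $\beta\in(1,\nu)$ such that $\beta'=\min(\beta,2)$ satisfies $\beta-1+\beta'>\nu$ and $\beta'-1\ge2c_1$. Any $\beta$ close enough to $\nu$ will do. The fields are almost surely of class $C^\beta$.

For a $C^1$ map of the plane to itself, the critical values and the image of $\partial W$ are Lebesgue null. Adding constants on a neighborhood of $W$ is a Cameron–Martin shift. It follows that, almost surely, the crossings are interior, transversal and finite in number.

Since $V\to U'$ in $C^\beta$ as $\rho_n\to0$, the crossings of $(U,V)$ and the gradients there converge to those of $(U,U')$. In Section D.1 the implied constants are random, but do not depend on $n$. The estimates hold both under $\rho_n$ and under independence.

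### D.1 What the pixels measure

Let $x$ be a crossing. Put $v=|\nabla U(x)|$ and $\mathbf n=\nabla U(x)/v$, and let $e$ be $\mathbf n$ rotated by a right angle. Define $\tilde v$ and $\tilde e$ likewise from $V$. With $\Delta_{u}$ denoting the forward difference with step $u$, put
$$A_j=t_j^{-\nu}\Delta^p_{t_je}U(x),\qquad B_j=t_j^{-\nu}\Delta^p_{t_j\tilde e}V(x),\qquad\Lambda(x)=\sum_{J<j\le2J}A_jB_j.$$

Write $U(x+se+y\mathbf n)-\tau_1=P(s,y)+R(s,y)$, where $P$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$. Near $x$, the set $\Gamma_1$ is $\{y>h(s)\}$, with $h(s)=O(|s|^{\beta'})$. Let $h_0(s)=O(s^2)$ be the analytic solution of $P(s,h_0(s))=0$. Since $R=O(|(s,y)|^\beta)$ and $\nabla R=O(|(s,y)|^{\beta-1})$,
$$0=(v+O(s))(h-h_0)+R(s,0)+O(|s|^{\beta-1+\beta'}).$$
Thus $h=h_0-R(s,0)/v+O(|s|^{\nu+c})$. A $p$th difference with step $t$ annihilates $P(\cdot,0)$, and is $O(t^p)$ on $h_0$. Therefore
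$$t_j^{-\nu}\Delta^p_{t_j}h(0)=-A_j/v+O(t_j^c).\tag{D.1}$$

For large $n$, the pixel nearest to each crossing is flagged. Conversely, at a flagged pixel both fields are within $O(\varepsilon)$ of their thresholds. By transversality, such a pixel $\hat x$ is within $O(\varepsilon)$ of a crossing $x$.

In the disc of radius $\sqrt\varepsilon$ around $\hat x$, the set $\Gamma_1$ agrees with the half-plane $\{y:(y-\hat x)\cdot\mathbf n>0\}$ outside a strip of width $O(\varepsilon^{\beta'/2})$. It follows that $\hat{\mathbf n}=\mathbf n+O(\varepsilon^{c_1})$. Hence $\hat h=h+O(\varepsilon^{c_1})$ on $[0,pt_J]$. As $t_{2J}^{-\nu}\le\varepsilon^{-c_1/2}$, (D.1) gives, uniformly for $J<j\le2J$,
$$\hat A_j=-A_j/v+O(\varepsilon^c),\qquad\hat B_j=-B_j/\tilde v+O(\varepsilon^c).\tag{D.2}$$

### D.2 Moments at a crossing

First fix $x$ and two unit vectors $e,\tilde e$ at angle $\theta\in[0,\pi]$. Let $\zeta=(U,V,\nabla U,\nabla V)(x)$, which is uniformly nondegenerate for $|\rho|\le1/2$. Since $p\ge\nu+1$,
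$$t^{-\nu}|e^{it\lambda\cdot e}-1|^p\le K|\lambda|^\nu\min\big(t|\lambda|,(t|\lambda|)^{-1}\big).$$
Integrating against $f$ gives two bounds, uniformly in $e$ and $\tilde e$.

- The covariance of a variable in $\{A_i,B_i\}$ with one in $\{A_j,B_j\}$ is at most $K(1+|i-j|)2^{-|i-j|}$ in absolute value.
- The covariances of $A_j$ and $B_j$ with $\zeta$ are $O(t_j^c)$, for any $0<c<\min(1,\nu-1)$.

By dominated convergence, $\mathbb E[A_jB_j]=\rho\,(G(\theta)+o(1))$ uniformly as $j\to\infty$, where
$$G(\theta)=c_\nu\int(e^{i\lambda\cdot e}-1)^p(e^{-i\lambda\cdot\tilde e}-1)^p\,|\lambda|^{-2\nu-2}\,d\lambda.$$

Given $\zeta$, the vector $(A_j,B_j)_{J<j\le2J}$ is Gaussian. Its covariance has bounded operator norm, and differs from the unconditional covariance by $O(1)$ in trace norm. Its mean has norm $O(|\zeta|)$. Consequently
$$\mathbb E\big[(\Lambda-\rho JG(\theta))^2\mid\zeta\big]\le KJ(1+|\zeta|^4)+o(\rho^2J^2),\tag{D.3}$$
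and $\mathbb E[\sum_j(A_j^2+B_j^2)\mid\zeta]\le KJ(1+|\zeta|^2)$. These bounds remain valid when $e,\tilde e$ are the functions of $\zeta$ defined in Section D.1.

We now use the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4). It applies to a Gaussian $C^1$ field $Z$ with nondegenerate values for which $\tau$ is almost surely a regular value. For a nonnegative weight $w(x,Z)$, it states that
$$\mathbb E\sum_{x\in W:\,Z(x)=\tau}w(x,Z)=\int_W\mathbb E\big[w(x,Z)\,|\det\nabla Z(x)|\ \big|\ Z(x)=\tau\big]\,p_{Z(x)}(\tau)\,dx,$$
where $p_{Z(x)}$ is the density of $Z(x)$. Both sides are finite measures acting on $w$, so the formula extends from bounded continuous weights to measurable ones.

Take $Z=(U,V)$ and $\tau=(\tau_1,\tau_2)$. The conditional bounds above then hold in expectation, after summing over all crossings. With (D.2), we obtain
$$\hat\Lambda=\frac{\rho_nJ\,G(\theta)+O_P(\sqrt J)+o_P(\rho_nJ)}{v\,\tilde v},\tag{D.4}$$
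uniformly over the flagged pixels, where $\theta,v,\tilde v$ refer to the nearby crossing. Under independence, the same formula holds with $\rho_n=0$. The level of the test therefore tends to zero.

### D.3 The signal does not vanish

The measure $\sum_{k,l=0}^p(-1)^{k+l}\binom pk\binom pl\delta_{ke-l\tilde e}$ annihilates all polynomials of degree less than $2p$. The classical Fourier transform of $|\lambda|^{-2\nu-2}$ therefore gives
$$G(\theta)=c'\sum_{k,l=0}^p(-1)^{k+l}\binom pk\binom pl\,\mathcal K(ke-l\tilde e).$$
Here $c'$ is a nonzero constant, and $\mathcal K(x)=|x|^{2\nu}$, or $|x|^{2\nu}\log|x|$ if $\nu$ is an integer.

For $0<\theta<\pi$, the vector $ke-l\tilde e$ is nonzero unless $k=l=0$. Thus $G$ is analytic on $(0,\pi)$. It is also continuous at $0$, with $G(0)>0$. Its zeros are therefore countable.

The angle between $\nabla U(x)$ and $\nabla U'(x)$ has a density, and these gradients are independent of $(U(x),U'(x))$. By the Kac–Rice formula, almost surely $G(\theta)\neq0$ at every crossing of $(U,U')$.

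On the event that $(U,U')$ has a crossing, (D.4) now shows that $\hat\Lambda/(\rho_nJ)$ converges in probability to a nonzero limit at the corresponding flagged pixels. Since $\omega_n\sqrt J=o(|\rho_n|J)$, the test rejects on this event with probability tending to one. The event has probability $\pi_W$. Together with Remark 2.1 and Proposition 2(i), this completes the proof. ∎
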